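# Optimal Recursive Decomposition for Structural Learning of Directed Acyclic Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Geng (2008) showed that a d-separation $A \perp\!\!\!\perp B\mid C$ allows the skeleton over $A\cup B\cup C$ to be assembled from the skeletons over $A\cup C$ and $B\cup C$. We strengthen this theorem from pairs of vertices to sets of every size, in the form of an inclusion-exclusion identity that holds if and only if the d-separation does. The identity implies that, whichever variables are hidden, one recursive decomposition is at least as fine as all others, and that it can be found in polynomial time from independence tests. The same computation yields a directed acyclic graph (DAG) that represents the observed distribution with the least possible maximum in-degree. If every variable has at least $r\ge2$ levels, this DAG has at most $r/(r-1)$ times the minimum number of parameters. No smaller constant factor is attainable in polynomial time unless P = NP.

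**Keywords:** Bayesian network, characteristic imset, decomposition, hidden variable, structural learning

## 1. Introduction

A DAG summarizes the conditional independencies of a distribution and provides a compact factorization of it (Pearl, 1988; Lauritzen, 1996). Learning such a graph is difficult even with unlimited data. Constraint-based methods can require exponentially many independence tests (Franquesa Monés et al., 2026). Score-based methods seek, in the large-sample limit, a DAG that represents the distribution with the fewest parameters. Chickering et al. (2004) proved that this is NP-hard even when an independence oracle is available and the distribution comes from a DAG with hidden variables.

Decomposition reduces a learning problem to problems on fewer variables. Xie and Geng (2008) proved that a variable set can be split along a d-separation, and the parts split again, without losing the information needed to recover its skeleton. Li et al. (2026) extended this theorem to ancestral graphs without selection. Both results concern pairs of vertices. They do not describe how a split affects the splits available afterwards, and the splits are chosen heuristically. A poor choice can leave a large indivisible subproblem where subproblems of three variables would have sufficed.

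In this paper, we prove a decomposition theorem for vertex sets of every size, together with its converse. It identifies the sets that no recursion can divide, and it shows how to split without creating larger ones. From it we obtain an optimal recursive decomposition in polynomial time. We also determine the best polynomial-time approximation factor for the problem of Chickering et al. (2004) on margins of DAGs. For binary variables the factor is 2.

Definitions are collected in Section 2. Section 3 contains the decomposition theorem, the algorithm and its guarantees. Section 4 gives examples, the cost of the algorithm and the matching hardness result. Related work is discussed in Section 5, and all proofs are in Appendix A.

## 2. Notation and Definitions

Let $\vec G_V$ be a DAG on a finite set $V$. We write $pa(v)$ for the parents of $v$, $fa(v)=pa(v)\cup\{v\}$ for its family, and $An(X)$ for the set $X$ together with its ancestors. A topological order is fixed, and the *last* vertex of a set refers to this order. The symbol $\perp\!\!\!\perp$ denotes d-separation in $\vec G_V$.

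The learner observes a subset $K\subseteq V$ of $n$ variables and knows nothing about the others. We assume faithfulness and correct test outcomes. Thus a test reports whether $u\perp\!\!\!\perp v\mid S$, for $u$, $v$ and $S$ within $K$.

For $X\subseteq V$, the *undirected independence graph* $\bar G_X$ joins $u,v\in X$ unless $u\perp\!\!\!\perp v\mid X\setminus\{u,v\}$. Let $F_X(v)$ consist of $v$ and its neighbors in $\bar G_X$. The *local skeleton* over $X$ joins $u$ and $v$ unless some subset of $X$ d-separates them.

A *split* of $X$ is a partition $(A,B,C)$ of $X$ with $A,B\ne\emptyset$ and $A\perp\!\!\!\perp B\mid C$. A *decomposition tree* of $K$ is a binary tree with root $K$ in which each internal node has children $A\cup C$ and $B\cup C$ for one of its splits. These are the trees used by Xie and Geng (2008) and Li et al. (2026).

A nonempty set $T\subseteq X$ is *separable in $X$* if there are distinct $u,v\in T$ and a set $S$ such that
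$$T\setminus\{u,v\}\subseteq S\subseteq X\setminus\{u,v\},\qquad u\perp\!\!\!\perp v\mid S .$$
Otherwise it is *inseparable in $X$*. For nonempty $T\subseteq V$, put $c_X(T)=1$ if $T$ is an inseparable subset of $X$, and $c_X(T)=0$ in all other cases. The inclusion-maximal inseparable sets in $X$ are its *atoms*.

The inseparable pairs are the edges of the local skeleton. The function $c_V$ is the characteristic imset of Studený et al. (2010). In general, the inseparable sets are the parametrizing sets of the maximal ancestral graph over $X$, and they determine its Markov equivalence class (Hu and Evans, 2020, Theorem 3.2 and Proposition 3.3). Andrews et al. (2022) call them m-connecting sets.

**Example 1.** Take the DAG with edges $1\to2$, $1\to3$ and $2\to4\leftarrow h\to5\leftarrow3$, where $h$ is hidden. The pair $\{2,3\}$ is separable in $K=\{1,\ldots,5\}$, while the larger set $\{2,3,4,5\}$ is inseparable. The atoms are $\{1,2\}$, $\{1,3\}$ and $\{2,3,4,5\}$.

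A DAG $D$ on $K$ is an *independence map* if each of its d-separations holds in $\vec G_V$. When variable $v$ has $r_v$ levels, the number of parameters of $D$ is
$$\dim D=\sum_{v\in K}(r_v-1)\prod_{u\in pa_D(v)}r_u .$$

## 3. An Optimal Recursive Method for Structural Learning

We begin with the decomposition theorem and the algorithm based on it, and then turn to the DAG that the algorithm produces.

### 3.1 Theoretical Results and Algorithm

**Theorem 1.** Let $A$, $B$ and $C$ be disjoint subsets of $V$. Then $A\perp\!\!\!\perp B\mid C$ if and only if
$$c_{A\cup B\cup C}+c_C=c_{A\cup C}+c_{B\cup C}. \tag{1}$$

Write $X=A\cup B\cup C$. By (1), a subset of $A\cup C$ that meets $A$ is inseparable in $X$ exactly when it is inseparable in $A\cup C$. A set that meets both $A$ and $B$ is separable. A subset of $C$ is inseparable in $X$ exactly when it is inseparable in both parts; here we also use that separability persists in a larger set.

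For pairs, these statements are Theorems 1–3 of Xie and Geng (2008). Replacing each bidirected edge by a hidden common parent (Richardson and Spirtes, 2002) gives Theorems 1–3 of Li et al. (2026). Identity (1) also shows that a subset of $C$ which is separable in both parts is already separable in $C$.

The result for larger sets cannot be obtained by fixing a pair and conditioning on the rest of the set. Consider the edges $u\leftarrow a\to x\leftarrow v$ and $v\leftarrow b\to y\leftarrow u$. Then $a\perp\!\!\!\perp b\mid\{u,v,x,y\}$ and $u\perp\!\!\!\perp v\mid\{a,b,x,y\}$. However, a separator of $u$ and $v$ that contains $x$ and $y$ needs both $a$ and $b$, so it lies in neither part.

The identity persists under selection, except on sets made up of ancestors of the selection variables.

**Proposition 1.** Let $A$, $B$, $C$ and $R$ be disjoint, and define inseparability with $R$ added to every conditioning set. If $A\perp\!\!\!\perp B\mid C\cup R$, then (1) holds at every $T\not\subseteq An(R)$.

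The exception is needed. Arrange four parentless vertices $a,u,b,v$ in a cycle, and give each consecutive pair a common child in $R$. With $A=\{a\}$, $B=\{b\}$ and $T=C=\{u,v\}$, the two sides of (1) are 1 and 2. From here on there is no selection.

Our algorithm removes one vertex at a time. An *elimination* is an ordering $v_1,\ldots,v_n$ of $K$, with associated sets $X_i=\{v_i,\ldots,v_n\}$ and $F_i=F_{X_i}(v_i)$. Since $v_i\perp\!\!\!\perp X_i\setminus F_i\mid F_i\setminus\{v_i\}$, the set $X_i$ splits into $F_i$ and $X_{i+1}$ unless $F_i=X_i$. Stopping at the first $j$ with $F_j=X_j$ gives a decomposition tree with leaves $F_1,\ldots,F_j$. Summing (1) over all $n$ steps gives
$$c_K=\sum_{i=1}^n\left(c_{F_i}-c_{F_i\setminus\{v_i\}}\right). \tag{2}$$

Order the subsets of $K$ by size, breaking ties lexicographically, and denote this order by $\prec$. The algorithm keeps a list $\mathcal M$ of sets. A set is *covered* if it is contained in a member of $\mathcal M$.

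**Main Algorithm** (*Optimal recursive decomposition*)

1. Input: the set $K$ and access to independence tests.
2. Construct $\bar G_K$, and let $\mathcal M$ be empty.
3. Call Eliminate$(\mathcal M)$ to obtain $(v_1,F_1),\ldots,(v_n,F_n)$.
4. If some $F_i$ is uncovered, add the $\prec$-greatest uncovered $F_i$ to $\mathcal M$ and return to Step 3.
5. Output: $\mathcal M$, the tree of the final elimination, and the DAG $D^*$ with $pa_{D^*}(v_i)=F_i\setminus\{v_i\}$.

**PROCEDURE Eliminate**$(\mathcal M)$

Start with $X=K$ and the stored graph $\bar G_K$. For $i=1,\ldots,n$:

1. If $F_X(v)$ is covered for some $v\in X$, let $v_i$ be such a vertex. Otherwise choose $v_i$ so that $F_X(v_i)$ is $\prec$-least.
2. Record $F_i=F_X(v_i)$ and remove $v_i$ from $X$.
3. Update $\bar G_X$ by testing the pairs inside $F_i\setminus\{v_i\}$ again.

**Theorem 2.** In every decomposition tree of $K$, each atom of $K$ is contained in a leaf. In the tree returned by the algorithm, each leaf is contained in an atom. Its maximal leaves are therefore exactly the atoms, and these form the list $\mathcal M$. If the largest atom has $w$ vertices, the algorithm runs in time polynomial in $n$ and uses at most
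$$\binom n2+n(n+1)\binom{w-1}2$$
tests.

Thus each leaf of our tree lies within a leaf of any competing tree. The number of tests is $O(n^4)$ for every DAG and every set of hidden variables.

### 3.2 Constructing a DAG over the Observed Variables

When variables are hidden, there may be no DAG on $K$ with exactly the observed independencies. Different independence maps can then differ greatly in size.

**Theorem 3.** The DAG $D^*$ is an independence map. For every independence map $D$:

(1) each family of $D^*$ is contained in a family of $D$, so the maximum in-degree of $D^*$ is at most that of $D$;

(2) if $r_v\ge r\ge2$ for all $v\in K$, then $\dim D^*\le\dfrac r{r-1}\dim D$.

The algorithm does not use the numbers $r_v$. A single DAG therefore satisfies the bound for all state spaces at once.

## 4. Illustration and Evaluation of the Algorithm

### 4.1 Illustration of the Algorithm

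**Example 1 (continued).** The graph $\bar G_K$ consists of the cliques $\{1,2,3\}$ and $\{2,3,4,5\}$. The first call of Eliminate removes vertex 1 first and records $\{1,2,3\}$, which lies in no atom. The greatest set it records is the atom $\{2,3,4,5\}$, and this is added to $\mathcal M$.

The second call begins with a vertex whose set is now covered, say 4. The edge between 2 and 3 then disappears. This call finds the atom $\{1,3\}$, and the third finds $\{1,2\}$. The fourth call can use the order $4,5,3,2,1$, in which every set is covered. In $D^*$, vertex 4 has parents $2,3,5$, and the other edges are $3\to5$, $1\to3$ and $1\to2$.

**Example 2.** Take the edges $a\to x_i\to z_i\leftarrow y_i\leftarrow b$ for $i=1,\ldots,m$, with all variables observed. The set $C=\{x_1,\ldots,x_m\}$ is a minimal separator of $a$ and $b$ in the moral graph, so a recursion may begin by splitting off $\{a\}\cup C$. In the other part, $a$ is a hidden common parent and $C$ is inseparable. Every continuation then has a leaf with at least $m$ vertices. Our algorithm returns leaves with at most three.

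### 4.2 Complexity Analysis

The decomposition and $D^*$ are obtained without any search over separators. If the Markov equivalence class over $K$ is also wanted, one can perform all tests inside each atom and apply (2). There are at most $n$ atoms, so this takes at most $n\binom w2 2^{w-2}$ further tests. Exponential cost is unavoidable for that task in the worst case (Franquesa Monés et al., 2026).

The factor in Theorem 3 is the best possible, even for an algorithm that is shown the underlying DAG.

**Theorem 4.** Fix an integer $r\ge2$ and a constant $1\le\rho<r/(r-1)$, and let all observed variables have $r$ levels. Unless P = NP, no polynomial-time algorithm, given $\vec G_V$ and $K$, always returns an independence map with at most $\rho$ times the minimum number of parameters.

Since d-separation can be checked in polynomial time, the bound also applies to learners that have only an independence oracle.

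## 5. Conclusion

We have shown that d-separation is equivalent to an inclusion-exclusion identity for inseparable sets. The identity yields a finest recursive decomposition and an independence map whose approximation factor is optimal unless P = NP. These results assume correct test outcomes. The tests may condition on many variables, and we make no claim about their finite-sample behavior.

The closest earlier results are the skeleton theorems of Xie et al. (2006), Xie and Geng (2008) and Li et al. (2026). With stored separators, those methods already recover the equivalence class. Theorem 1 adds control over inseparable sets of all sizes, on which the optimality results depend. Hu and Evans (2020) and Andrews et al. (2022) studied these sets as a representation of one model, whereas (1) relates four different margins.

Vertex removal with updated Markov blankets was used by Mokhtarian et al. (2021) and Akbari et al. (2021), who search subsets of a blanket to decide whether a vertex may be removed. Minimum-degree orderings were used as a heuristic for DAG learning by Solus et al. (2021).

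Chickering et al. (2004) proved the hardness of exact parameter minimization. Our reduction follows their idea of making the cost of a hidden common cause depend on the vertex order. Bhattacharyya et al. (2025) proved a promise version of their result and raised the question of hardness within a constant factor. Theorems 3 and 4 give the exact factor for margins of DAGs in the oracle model.

## Appendix A.

Let $\Gamma(X)$ be the moral graph on $An(X)$. Two vertices are adjacent in it when both lie in $fa(z)$ for some $z\in An(X)$. If $X\subseteq X'$, then $\Gamma(X)$ is a subgraph of $\Gamma(X')$, with equality when $X'$ consists of vertices of $\Gamma(X)$. A path is *$X$-free* if none of its interior vertices is in $X$.

**Lemma 1** (Lauritzen, 1996, Proposition 3.25). For disjoint sets, $A\perp\!\!\!\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in $\Gamma(A\cup B\cup C)$.

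Hence two vertices are adjacent in $\bar G_X$ exactly when an $X$-free path joins them in $\Gamma(X)$. For a partition $(A,B,C)$ of $X$, it follows that $A\perp\!\!\!\perp B\mid C$ exactly when $\bar G_X$ has no edge between $A$ and $B$.

Call $t\in T$ a *pivot* of $T$ if its neighbors in $\Gamma(T)$ are pairwise adjacent. The last vertex of $T$ is a pivot, because it has no child in $An(T)$ and so its neighbors are its parents.

**Lemma 2.** Let $t$ be a pivot of $T\subseteq X$. Then $c_X(T)=1$ if and only if every other vertex of $T$ is joined to $t$ by an $X$-free path in $\Gamma(T)$.

*Proof.* Let $u,v\in T$ be distinct. Suppose an $X$-free path joins them in $\Gamma(T)$. Whenever $T\setminus\{u,v\}\subseteq S\subseteq X\setminus\{u,v\}$, this path lies in $\Gamma(S\cup\{u,v\})$ and avoids $S$. So no such $S$ d-separates $u$ and $v$.

If there is no such path, let $S$ consist of the vertices of $\Gamma(T)$ in $X\setminus\{u,v\}$. Then $\Gamma(S\cup\{u,v\})=\Gamma(T)$, and $u\perp\!\!\!\perp v\mid S$ by Lemma 1. Thus $c_X(T)=1$ exactly when all pairs in $T$ are joined by $X$-free paths in $\Gamma(T)$.

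Finally, suppose $u$ and $v$ both have such paths to $t$. The neighbors of $t$ on the two paths are equal or adjacent. Omitting $t$ gives a walk from $u$ to $v$ with no interior vertex in $X$, and this walk contains an $X$-free path. □

The next lemma corresponds to the description of the Markov blanket of a childless vertex in Richardson (2003).

**Lemma 3.** If $t$ is the last vertex of $X$, then $F=F_X(t)$ is inseparable in $X$.

*Proof.* Let $H$ be the set of vertices outside $X$ that can be reached from $t$ by $X$-free paths in $\Gamma(X)$. Every neighbor of a vertex of $H\cup\{t\}$ lies in $H\cup F$. Each $h\in H$ has a directed path to $X$. Up to its first vertex in $X$ this path stays in $H$, so that vertex is in $F$. Hence $H\subseteq An(F)$.

Consider an edge of $\Gamma(X)$ with an end $h\in H\cup\{t\}$. Both ends lie in some $fa(z)$ with $z\in An(X)$, and $z$ is equal or adjacent to $h$. So $z\in H\cup F\subseteq An(F)$, and the edge belongs to $\Gamma(F)$. All $X$-free paths from $t$ therefore lie in $\Gamma(F)$. Since $t$ is last in $F$, Lemma 2 applies. □

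The following is a case of Theorem 4 of Xie and Geng (2008).

**Lemma 4.** Let $x\in X$, and let $u,v\in X\setminus\{x\}$ be distinct and not both in $F_X(x)$. Then $u$ and $v$ are adjacent in $\bar G_X$ if and only if they are adjacent in $\bar G_{X\setminus\{x\}}$.

*Proof.* Say $u\notin F_X(x)$, and put $S=X\setminus\{u,v,x\}$. Then $u\perp\!\!\!\perp x\mid S\cup\{v\}$. By the graphoid properties of d-separation, each of $u\perp\!\!\!\perp v\mid S$ and $u\perp\!\!\!\perp v\mid S\cup\{x\}$ is equivalent to $u\perp\!\!\!\perp\{v,x\}\mid S$. □

**Proof of Theorem 1.** Put $X=A\cup B\cup C$, and suppose $A\perp\!\!\!\perp B\mid C$. All terms of (1) vanish at sets not contained in $X$. So let $T\subseteq X$, and let $t$ be a pivot of $T$.

The vertex $t$ and its neighbors form a complete set in $\Gamma(T)$. Those outside $C$ therefore lie in one component $W$ of $\Gamma(T)-C$; if there are none, take $W=\emptyset$. Every $C$-free path starting at $t$ lies within $W\cup C$. Since $\Gamma(T)$ is a subgraph of $\Gamma(X)$, Lemma 1 shows that $W$ does not meet both $A$ and $B$. By symmetry assume $W\cap B=\emptyset$. Then $t\notin B$, and no $C$-free path from $t$ contains a vertex of $B$.

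Let $Y$ be $C$ or $A\cup C$. The $Y$-free paths from $t$ are $C$-free, so they avoid $B$ and coincide with the $(Y\cup B)$-free paths from $t$. We claim that $c_{Y\cup B}(T)=c_Y(T)$. If $T\subseteq Y$, this follows from Lemma 2. If $T\subseteq Y\cup B$ and $T$ meets $B$, none of these paths reaches $T\cap B$, so both values are zero. If $T\not\subseteq Y\cup B$, both are zero by definition. Hence
$$c_X(T)=c_{A\cup C}(T),\qquad c_C(T)=c_{B\cup C}(T),$$
and adding these proves (1).

For the converse, we show by induction on $|X|$ that every edge $\{u,v\}$ of $\bar G_X$ lies in a set inseparable in $X$. Let $t$ be last in $X$. If $u,v\in F_X(t)$, use Lemma 3. Otherwise $t\notin\{u,v\}$, and $\{u,v\}$ is an edge of $\bar G_{X\setminus\{t\}}$ by Lemma 4. By induction it lies in a set $T$ inseparable in $X\setminus\{t\}$. As $t\notin An(T)$, Lemma 2 shows that $T$ is inseparable in $X$.

If $A\perp\!\!\!\perp B\mid C$ fails, then $\bar G_X$ has an edge between $A$ and $B$. Some inseparable set therefore meets both. At this set the left side of (1) is 1 and the right side is 0. □

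**Proof of Proposition 1.** For $X$ disjoint from $R$, replace $\Gamma(X)$ by $\Gamma(X\cup R)-R$. The inclusion and equality properties stated before Lemma 1 still hold, and so does Lemma 1 with $R$ added to the conditioning set. Lemma 2 and the forward part of Theorem 1 use only these facts and the existence of a pivot. If $T\not\subseteq An(R)$, the last vertex $t$ of $T\setminus An(R)$ has no child in $An(T\cup R)$. Its neighbors are $pa(t)\setminus R$, so it is a pivot. □

**Proof of Theorem 2.** By (1), a set inseparable in an internal node of a decomposition tree is inseparable in at least one child. Following such children from the root shows that each atom lies in a leaf.

The updates in Eliminate are correct by Lemma 4. Assume that $\mathcal M$ consists of atoms of $K$ at the start of a call, as it does initially. If some atom is missing from $\mathcal M$, let $M$ be the $\prec$-greatest missing atom, and let $\mathcal D$ consist of the covered sets and the sets $\preceq M$. If none is missing, let $\mathcal D$ consist of the covered sets. In either case $\mathcal D$ is closed under taking subsets, contains all sets inseparable in $K$, and has no member of size greater than $w$.

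We show by induction that, for each $i$, the family $\mathcal D$ contains $F_i$ and all sets inseparable in $X_i$. Suppose it contains the latter. By Lemma 3, it contains $F_{X_i}(t)$ for some $t$. If the procedure chooses a covered set, then $F_i\in\mathcal D$. Otherwise $F_{X_i}(t)$ is uncovered, so $M$ exists and $F_i\preceq F_{X_i}(t)\preceq M$. Again $F_i\in\mathcal D$. Theorem 1 gives
$$c_{X_{i+1}}+c_{F_i}=c_{X_i}+c_{F_i\setminus\{v_i\}}.$$
A set inseparable in $X_{i+1}$ is therefore inseparable in $X_i$ or contained in $F_i$. In both cases it belongs to $\mathcal D$, which completes the induction.

If $M$ exists, (2) shows that $M\subseteq F_i$ for some $i$. No other atom contains $M$, so this $F_i$ is uncovered. Every uncovered recorded set is $\preceq M$. Hence $F_i=M$, and Step 4 adds exactly $M$. If no atom is missing, all recorded sets are covered and the algorithm stops. Each leaf then lies in an atom, and by the first paragraph the maximal leaves are the atoms.

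The final tree has at most $n$ leaves. So there are at most $n$ atoms and at most $n+1$ calls. Each call uses at most $n\binom{w-1}2$ tests, because $|F_i|\le w$. Constructing $\bar G_K$ takes $\binom n2$ tests, and the remaining operations take polynomial time. □

**Lemma 5.** For any elimination, the DAG in which $v_i$ has parents $F_i\setminus\{v_i\}$ is an independence map. Conversely, if $D$ is an independence map and an elimination lists children before their parents in $D$, then $F_i\subseteq fa_D(v_i)$ for all $i$.

*Proof.* Verma and Pearl (1988) proved the following. If, in a semigraphoid, each vertex of a DAG is independent of its other predecessors in a topological order given its parents, then all d-separations of that DAG hold in the semigraphoid. Apply this to the d-separations of $\vec G_V$ within $K$ and the order $v_n,\ldots,v_1$.

For the converse, $pa_D(v_i)$ d-separates $v_i$ from the rest of $X_i$ in $D$, and hence in $\vec G_V$. It therefore contains all neighbors of $v_i$ in $\bar G_{X_i}$. □

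**Proof of Theorem 3.** By Lemma 5, $D^*$ is an independence map. By Lemma 5 and (2), each atom lies in a family of $D$. Each family of $D^*$ is covered and so lies in an atom. This proves the first assertion.

Put $\omega(T)=\prod_{u\in T}(r_u-1)$, so that $\sum_{T\subseteq S}\omega(T)=\prod_{u\in S}r_u$. Then
$$\dim D^*=\sum_{i=1}^n\ \sum_{T:\ v_i\in T\subseteq F_i}\omega(T).$$
No set $T$ occurs twice, because $v_i$ is its first eliminated member. Each set that occurs lies in a family of $D$. Consequently
$$\dim D^*\le\sum_{v\in K}\ \sum_{T\subseteq fa_D(v)}\omega(T)=\sum_{v\in K}r_v\prod_{u\in pa_D(v)}r_u\le\frac r{r-1}\dim D.\qquad\square$$

For Theorem 4 we use the hardness of label cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regular instances).

**Lemma 6.** For every $\eta>0$ there are finite sets $\Sigma$ and $\Lambda$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(Y,Z,E)$ with a map $\pi_e:\Sigma\to\Lambda$ for each edge. Labelings $f:Y\to\Sigma$ and $g:Z\to\Lambda$ *satisfy* an edge $e=yz$ if $\pi_e(f(y))=g(z)$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can be satisfied.

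We pass through an ordering problem. Its input is a set $I$ of $N$ items and subsets $Q_{il}\subseteq I$ for $i\in I$ and $1\le l\le L$. An ordering of $I$ *serves* $i$ if, for some $l$, all members of $Q_{il}$ come strictly before $i$. The reduction below uses product set systems of the kind familiar from set cover (Lund and Yannakakis, 1994; Feige, 1998).

**Lemma 7.** For every fixed integer $q\ge6$, it is NP-hard to distinguish the following cases, where $q$ divides $N$:

(a) there is a set $I_0$ of $N/q$ items such that each item $i$ has some $Q_{il}\subseteq I_0$;

(b) every ordering serves at most $4N/q$ items.

*Proof.* Put $\gamma=1/q$. Choose an integer $s$ with $(1-\gamma)^s<\gamma$, and apply Lemma 6 with $\eta<\gamma/s$. Define
$$\Omega=Z\times\{1,\ldots,q\}^{\Lambda},\qquad S(y,\sigma)=\{(z,x)\in\Omega:\ x_{\pi_e(\sigma)}=1\text{ for some edge }e=yz\}.$$
Let $I=Y^s\times\Omega$. An item whose first component is $(y_1,\ldots,y_s)$ receives, for each $(\sigma_1,\ldots,\sigma_s)\in\Sigma^s$, the set
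$$Y^s\times\bigcup_{j=1}^sS(y_j,\sigma_j).$$
Thus $L=|\Sigma|^s$, and the construction has polynomial size. If $f$ and $g$ satisfy all edges, then (a) holds with $I_0=Y^s\times\{(z,x):x_{g(z)}=1\}$, by taking $\sigma_j=f(y_j)$.

Now suppose at most a fraction $\eta$ of the edges can be satisfied. Consider an ordering that serves at least $\gamma N$ items. Let $J$ be the first $\gamma N$ served items, and fix for each a label tuple by which it is served. Let $Y'$ be the set of vertices occurring in their first components. Since $J\subseteq(Y')^s\times\Omega$, the choice of $s$ gives $|Y'|>(1-\gamma)|Y|$.

For $y\in Y'$, let $f(y)$ be a label that $y$ receives in one of the fixed tuples, and extend $f$ arbitrarily to $Y$. Put $\Omega'=\bigcup_{y\in Y'}S(y,f(y))$. Every item of $Y^s\times\Omega'$ precedes some item of $J$.

Let $Z'$ consist of those $z$ for which the edges $e=yz$ with $y\in Y'$ give fewer than $s$ distinct values $\pi_e(f(y))$. Suppose $|Z'|\ge2\gamma|Z|$. By biregularity, at least a fraction $\gamma$ of all edges join $Y'$ to $Z'$. Giving each $z\in Z'$ its most frequent value would satisfy at least a fraction $\gamma/s>\eta$ of all edges. Hence $|Z'|<2\gamma|Z|$.

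For $z\notin Z'$, the set $\Omega'$ omits at most a fraction $(1-\gamma)^s<\gamma$ of the points $(z,x)$. So at most $3\gamma N$ items lie outside $Y^s\times\Omega'$. These include all served items not in $J$, and (b) follows. □

**Proof of Theorem 4.** Choose $q\ge6$ so large that
$$\rho\,(1-1/r+4/q)<1-5/q. \tag{3}$$
Take an instance from Lemma 7, and put $k=N(L+1)$ and $m=2k+L+1$. Note that $r^{-k}\le1/q$.

For each item $i$, create a block $M_i$ of $m$ observed vertices. It consists of two sets $A_i^0$ and $A_i^1$ of size $k$, vertices $b_{i1},\ldots,b_{iL}$, and a vertex $p_i$. Write $A_i=A_i^0\cup A_i^1$. Add hidden vertices $h_{i0},\ldots,h_{iL}$ and the following edges:

- $h_{i,l-1}\to b_{il}\leftarrow h_{il}$ for $1\le l\le L$;
- $h_{i0}\to a$ for $a\in A_i^0$, and $h_{iL}\to a$ for $a\in A_i^1$;
- $p_i\to a$ for $a\in A_i$;
- $b_{il}\to p_j$ for $j\in Q_{il}$.

All edges respect the order $h,b,p,a$ of vertex types, so this is a DAG of polynomial size. A vertex whose family has $d$ members costs $(r-1)r^{d-1}$ parameters. Therefore vertices whose family sizes are bounded by distinct integers not exceeding $d$ cost less than $r^d$ in total.

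*Case (a).* Eliminate the observed vertices in four phases:

1. all $A_j$ with $j\in I_0$;
2. all $p_j$ with $j\in I_0$;
3. for each $i\notin I_0$, one vertex $b_{il}$ with $Q_{il}\subseteq I_0$, followed by $A_i$;
4. the remaining vertices.

In the first three phases, the eliminated vertex $v$ has no proper descendant in the current set $X$. Hence its neighbors in $\Gamma(X)$ are its parents, and $K\cap An(X)=X$ throughout these phases. In particular, all interior vertices of $X$-free paths in $\Gamma(X)$ are hidden. The hidden vertices of item $i$ have neighbors only among themselves and in $M_i$. So $F_X(v)\subseteq M_i\cap X$ whenever $v\in M_i$ is eliminated in phase 1 or 3.

Phase 1 therefore costs less than $r^m$ for each item of $I_0$. In phase 3, the vertex $b_{il}$ costs at most $(1-1/r)r^m$. After its removal, $h_{i,l-1}$ and $h_{il}$ are no longer adjacent in $\Gamma(X)$, so no $X$-free path joins $A_i^0$ to $A_i^1$. Each of these two sets then costs less than $r^{m-k}$.

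In phases 2 and 4, the families lie among the remaining vertices of types $b$ and $p$, of which there are initially $k$. These phases together cost less than $r^k\le r^{m-k}$. By Lemma 5, there is an independence map with at most
$$\frac Nq r^m+N\Big(1-\frac1r\Big)r^m+(2N+1)r^{m-k}\le Nr^m\Big(1-\frac1r+\frac4q\Big)$$
parameters.

*Case (b).* Let $D$ be any independence map, and eliminate children before their parents in $D$. Let $\tau_i$ be the step at which a vertex of $M_i$ is eliminated for the $k$th time. Order the items by increasing $\tau_i$.

Suppose $i$ is not served, and let $X$ be the current set just before any step up to and including $\tau_i$. For each $l$ there is $j\in Q_{il}$ with $\tau_j\ge\tau_i$. Fewer than $k$ vertices of $M_j$ have been removed, so $X$ meets $A_j$ and $b_{il}\in An(X)$. Thus $h_{i0},\ldots,h_{iL}$ form a path in $\Gamma(X)$.

The set $X$ also meets $A_i^0$, so $p_i$ is adjacent to $h_{i0}$. Every other vertex of $M_i\cap X$ has a parent on this hidden path. Hence $M_i\cap X$ is complete in $\bar G_X$.

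By Lemma 5, the first $k$ eliminated vertices of $M_i$ have families in $D$ of sizes at least $m,m-1,\ldots,m-k+1$. Together they cost at least $r^m-r^{m-k}$. The blocks are disjoint and at least $(1-4/q)N$ items are not served, so
$$\dim D\ge N\Big(1-\frac4q\Big)\big(1-r^{-k}\big)r^m\ge Nr^m\Big(1-\frac5q\Big).$$

By (3), the number of parameters of a $\rho$-approximate solution distinguishes (a) from (b). This number has polynomially many digits and is computable in polynomial time. The theorem now follows from Lemma 7. □
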